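# Hazard Scores as the Only Proper Scoring Rules under Unknown Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival models are trained and compared on right-censored data, usually without knowledge of the censoring distribution. The censored log-likelihood remains a proper scoring rule in this setting, but it requires a density and ignores how close a predicted time is to the true one. Known censored versions of the continuous ranked probability score (CRPS) avoid these drawbacks, but they are improper or need side information. We show that this is unavoidable.

We first characterize all scores that are proper under unknown independent censoring, assuming neither smoothness nor locality. They are exactly the time-dependent Bregman scores of the hazard. No nontrivial one is continuous in the survival function or computable from a fixed number of model samples. We then show that, at every batch size, a proper loss that is continuous in Wasserstein distance is trivial. The smallest violation of propriety achievable by an informative Lipschitz loss on $n$ observations is $e^{-\Theta(n)}$. Finally, we give a bounded, strictly proper loss that uses two observations and two model samples, and needs neither a likelihood nor a censoring model. Neither sample size can be reduced.

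## 1 Introduction

A probabilistic model is usually fitted by minimizing a proper scoring rule, that is, a loss whose expectation is smallest at the true distribution (Gneiting and Raftery, 2007). For real outcomes the two standard choices are the log-likelihood and the CRPS. The CRPS gives credit to forecasts that are close to the outcome, and it can be estimated from samples of the model. It therefore applies to simulators and generative networks that have no tractable density.

In survival analysis many outcomes are censored: we learn only that the event had not occurred when the subject left the study. The log-likelihood handles this without a model of why subjects leave. Avati et al. (2019) proposed a Survival-CRPS intended to do the same, but Rindt et al. (2022) showed that it is improper. Later proper extensions of the CRPS and its relatives take additional information about the event or censoring distribution as input (Yanagisawa, 2023; Jonkers et al., 2026). This leaves two questions open. Is there a CRPS for censored data that needs no such input? More generally, which losses are proper when the censoring distribution is unknown?

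We answer both questions for scores of one observation, by showing that a family described by Dawid and Musio (2014) is exhaustive once it is allowed to vary with time. We then turn to losses that couple several observations. Continuity in Wasserstein distance remains impossible at every batch size. Training from model samples alone, in contrast, becomes possible with batches of two.

## 2 Censored Data and Scoring Rules

We scale time so that the study ends at time $1$. The event time $T\sim P$ takes values in $(0,1]\cup\{2\}$, where $2$ stands for survival beyond the study. Its survival function is $S_P(t):=\Pr\{T>t\}$. The censoring time $C\sim G$ takes values in $(0,1]$ and is independent of $T$. We observe
$$Y:=\min(T,C),\qquad \Delta:=\mathbb 1\{T\le C\}.$$
The law $H=H(P,G)$ of $(Y,\Delta)$ is given on $(0,1]\times\{0,1\}$ by
$$H(dy,1)=G[y,1]\,P(dy),\qquad H(dy,0)=S_P(y)\,G(dy).\tag{1}$$
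We leave out covariates until Section 5. Our negative results apply to problems with covariates, since the covariate may be constant.

Let $\mathcal H$ be the set of measurable *hazards* $\lambda:(0,1]\to(0,\infty)$ for which $\lambda$ and $1/\lambda$ are bounded. A hazard defines a distribution through $S_\lambda(t)=\exp(-\int_0^t\lambda)$ for $t\le1$. We use the same symbol for both.

### 2.1 Losses and Regret

A *loss with batch size $n$* assigns a real number $\ell(Q;o_1,\dots,o_n)$ to a forecast $Q$ and $n$ observations, measurably in the observations. It has no access to $G$. When $n=1$ we call it a *score*. Its risk and regret are
$$L(Q;H):=\int\ell(Q;\cdot)\,dH^{\otimes n},\qquad D_G(P,Q):=L(Q;H(P,G))-L(P;H(P,G)).$$
The loss is *censoring-proper* on a class of distributions if $D_G(P,Q)\ge0$ for all $P,Q$ in the class and all $G$. It is *strictly* censoring-proper if the inequality is strict whenever $Q\ne P$ and
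$$\rho(P,G):=P(\{2\})\,G(\{1\})>0.$$
This condition says that some subjects are followed to the end of the study, so that $P$ is identifiable. A loss whose regret vanishes identically is *trivial*.

### 2.2 Properties of a Loss

The 1-Wasserstein and Kolmogorov distances are
$$w(Q,Q'):=\int_0^2|S_Q-S_{Q'}|\,dt,\qquad \kappa(Q,Q'):=\sup_t|S_Q(t)-S_{Q'}(t)|.$$
Let $\omega$ denote a finite nondecreasing function with $\omega(0+)=0$. We consider three properties, each required for all forecasts and all batches $o$. A loss is *Wasserstein-continuous* if, for some $\omega$,
$$|\ell(Q;o)-\ell(Q';o)|\le\omega(w(Q,Q')).\tag{W}$$
It is *Kolmogorov-continuous* if it has the weaker property
$$|\ell(Q;o)-\ell(Q';o)|\le\omega(\kappa(Q,Q')).\tag{K}$$
It is *black-box with $m$ samples* if, for some bounded measurable $f$,
$$\ell(Q;o)=\mathbb E f(Z_1,\dots,Z_m;o),\qquad Z_i\sim Q\text{ independent}.\tag{B}$$
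If $f$ is Lipschitz in the samples, uniformly in $o$, then (B) implies (W) by coupling. This is the usual setting for backpropagating through a generator.

Without censoring, the CRPS $\int_0^2(S_Q(t)-\mathbb 1\{T>t\})^2dt$ is strictly proper and has all three properties, with $n=1$ and $m=2$. We ask how much of this survives censoring. All proofs are in the appendix.

## 3 Proper Scores of a Single Observation

In this section forecasts lie in $\mathcal H$. We assume only that $\ell(\lambda;\cdot,1)$ is Lebesgue integrable and $\ell(\lambda;\cdot,0)$ is bounded for each $\lambda$, so that risks are finite. The score may depend on the whole function $\lambda$ in any way.

**Theorem 1.** *A score is censoring-proper on $\mathcal H$ if and only if*
$$\ell(\lambda;y,\Delta)=\ell_0(y,\Delta)+\int_0^y\big[\lambda(t)g_\lambda(t)-\psi_t(\lambda(t))\big]dt-\Delta\,g_\lambda(y)\tag{2}$$
*for every $y$ when $\Delta=0$, and for almost every $y$ when $\Delta=1$. Here $\ell_0$ does not depend on $\lambda$, each $\psi_t:(0,\infty)\to\mathbb R$ is convex, $g_\lambda(t)$ is a subgradient of $\psi_t$ at $\lambda(t)$ for almost every $t$, and $g_\lambda$ and $t\mapsto\psi_t(\lambda(t))$ are integrable. The regret is then*
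$$D_G(\mu,\lambda)=\int_0^1\Pr\{Y\ge t\}\,\Big[\psi_t(\mu(t))-\psi_t(\lambda(t))-g_\lambda(t)\big(\mu(t)-\lambda(t)\big)\Big]dt.\tag{3}$$

Theorem 1 is the counterpart for censored data of the Savage (1971) representation. The choice $\psi_t(x)=x\log x-x$ gives the censored log-likelihood.

According to (3), a censoring-proper score compares two hazards one instant at a time. It cannot recognize that hazard placed at the wrong time was placed near the right time. This rules out a censored CRPS.

**Corollary 1.** *A censoring-proper score that satisfies (K), or satisfies (B) for some $m$, is trivial on $\mathcal H$.*

A small amount of additional coarsening leaves only the likelihood. Suppose that some subjects are inspected once, at time $1$. Such a subject yields either the observation $(1,0)$ or a new observation, "failed at some time during the study", to which the score must also assign a finite value.

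**Corollary 2.** *Suppose a score is censoring-proper on $\mathcal H$ and is also proper for subjects inspected only at time $1$. Then, up to a term independent of the forecast and a null set of event times,*
$$\ell(\lambda;y,\Delta)=\alpha\Big[\int_0^y\lambda(t)\,dt-\Delta\log\lambda(y)\Big]\quad\text{for some }\alpha\ge0.$$

### Censored Scores in the Literature

The "if" direction of Theorem 1, for a differentiable $\psi$ that does not vary with time, appears in Dawid and Musio (2014, Section 3.5). Our contribution is the converse. Rindt et al. (2022) and Zobolas et al. (2022) examine the propriety of particular survival scores. Corollary 1 shows that the failure of the Survival-CRPS is shared by every nontrivial score that is continuous in the survival function.

Known proper versions of such scores use information that our losses do not have. Inverse-weighted Brier scores use $G$ (Graf et al., 1999; Gerds and Schumacher, 2006). The scores of Yanagisawa (2023) use weights determined by the true event distribution. Jonkers et al. (2026) pass the forecast through the censoring mechanism before scoring it. By Corollary 1, some input of this kind is necessary.

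## 4 Bias in Wasserstein-Continuous Batch Losses

A batch of observations carries information about $G$, and losses on several observations are known to be more expressive than scores (Casalaina-Martin et al., 2017). One might therefore hope to recover (W) with a large enough batch. A natural candidate is
$$\ell_{\rm KM}(Q;o_1,\dots,o_n):=\tfrac12\int_0^1\big(S_Q(t)-\hat S(t)\big)^2dt,$$
where $\hat S$ is the Kaplan–Meier curve of the batch, held constant after the last observation. Without censoring, this is the sample Cramér loss on $[0,1]$, which has unbiased gradients (Bellemare et al., 2017). We show that with censoring no loss can make the bias vanish, even on benign problems.

Call $(P,G)$ *regular* if $P(\{2\})>0$, $G(\{1\})\ge\frac12$, and both distributions have densities apart from these two atoms. The *defect* of a loss is the largest advantage that a wrong forecast can have over the truth:
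$$\operatorname{def}(\ell):=\sup\big\{-D_G(P,Q):\ (P,G)\text{ regular},\ P(\{2\})\ge\tfrac14,\ Q\text{ arbitrary}\big\}.$$
A constant loss has no defect, so we also need a minimal notion of usefulness. For $t\in(0,1)$ and $\theta\in[\frac12,1]$, let $P^{t,\theta}$ have survival function $S_P$ before time $t$ and $\theta S_P$ from time $t$ on. Thus $P^{1/2,1/2}$ wrongly predicts that half of all survivors fail at mid-study. Call a loss *informative* if
$$D_G(P,P^{1/2,1/2})\ge\tfrac1{64}$$
for at least one regular pair with $P(\{2\})\ge\frac12$.

**Theorem 2.** *Let $\ell$ be a bounded loss with batch size $n\ge1$, defined for all forecasts and satisfying (W).*

- ***Proper losses are trivial.*** *If $D_G(P,Q)\ge0$ for all regular $(P,G)$ and all $Q$, then $D_G(P,Q)=0$ for all of them.*
- ***The defect is at least exponential.*** *If $\ell$ is informative and 1-Lipschitz in $w$, then*
$$\operatorname{def}(\ell)\ge2^{-14}\,n^{-1}\,324^{-n}.$$
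- ***An exponential defect is attained.*** *The loss $\ell_{\rm KM}$ is informative and 1-Lipschitz in $w$, and $\operatorname{def}(\ell_{\rm KM})\le\frac12(7/8)^{2n}$.*

The optimal defect is therefore $e^{-\Theta(n)}$. We do not determine the constant in the exponent.

The proof starts from the classical fact that the expectation of a statistic is a polynomial in the sampling distribution (Halmos, 1946), which Kimpara et al. (2023) use to study black-box losses on finite sets. This lets us extrapolate the regret to a *signed* censoring measure, which removes every subject for a short interval and then returns them. Failures in that interval leave no trace in the data, so a proper loss cannot penalize predicting them. Ramsey's theorem places the interval where the loss does not notice the removal, and (W) transfers the conclusion to the original problem.

## 5 The Race Loss

Theorem 2 excludes (W), but leaves room for (K) and (B) when $n\ge2$. We now obtain both.

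### 5.1 Definition and Analysis

We let a model sample $z$ race against an observation $o=(y,\Delta)$. The finishing time and the result are
$$\tau(z,o):=\min(z,y),\qquad \sigma(z,o):=\Delta\,\mathbb 1\{y\le z\}-\mathbb 1\{z\le y\}.$$
The result is $+1$ if the real event comes first, $-1$ if the generated event comes first, and $0$ if censoring comes first or the two events tie. The *race loss* is the black-box loss with $n=m=2$ given by
$$f(z_1,z_2;o_1,o_2):=\sigma(z_1,o_1)\,\sigma(z_2,o_2)\,\big[2-\max\{\tau(z_1,o_1),\tau(z_2,o_2)\}\big].\tag{4}$$

**Theorem 3.** *The race loss satisfies (K) and (B), and is strictly censoring-proper on the class of all distributions. Its risk is convex in $Q$. If $P$ has a density bounded by $\Lambda\ge1$ on $(0,1]$, then for all $Q$ and $G$,*
$$D_G(P,Q)\ge\frac{\rho(P,G)^3\,\kappa(P,Q)^3}{24\Lambda}.\tag{5}$$
*A strictly censoring-proper black-box loss exists if and only if $n\ge2$ and $m\ge2$.*

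The two subjects need not share a covariate. Suppose that, given $X=x$, the times $T\sim P_x$ and $C\sim G_x$ are independent, with $\rho(P_x,G_x)>0$. Let $k$ be a bounded measurable kernel with $\iint k\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$. The Gaussian kernel on $\mathbb R^d$ is an example.

**Proposition 1.** *Draw two independent subjects $(X_i,O_i)$, and then independent samples $Z_i\sim Q_{X_i}$. The expectation of $k(X_1,X_2)f(Z_1,Z_2;O_1,O_2)$ is nonnegative. It is zero if and only if $Q_x=P_x$ for almost every $x$.*

The censoring may depend on the covariate in any measurable way, and it is never estimated.

### 5.2 Comparison to Other Losses

The sign $\sigma$ is the pairwise comparison of Gehan (1965). Squared kernel norms of hazard contrasts have been used to test hypotheses on censored data (Fernández et al., 2020; Fernández and Rivera, 2021). The covariate kernel is a standard device for conditional moment restrictions (Muandet et al., 2020). The race loss combines these ingredients in a contrast that is linear in the model, which is what makes it black-box.

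| Loss | Batch size | Strictly censoring-proper | (W) | (K) | (B) |
|---|---|---|---|---|---|
| Scores (2), $\psi_t$ strictly convex | 1 | yes | no | no | no |
| Survival-CRPS | 1 | no | yes | yes | yes |
| $\ell_{\rm KM}$ | any | no | yes | yes | yes |
| Race loss | 2 | yes | no | yes | yes |

The function (4) jumps when $z_i$ crosses $y_i$, so differentiating through the samples does not give an unbiased gradient. By Theorem 2, no strictly censoring-proper replacement is Lipschitz in the samples. When the model's survival function is available, the samples can be integrated out using equation (13), and the resulting loss can be differentiated directly.

## 6 Conclusion

Under unknown censoring, the proper scores of one observation are the Bregman scores of the hazard. Pairs of observations restore continuity in the survival function and allow a model to be evaluated from its samples. No finite batch restores Wasserstein continuity together with exact propriety, although the violation can be made exponentially small. It remains to find the best exponent in Theorem 2, and to describe all censoring-proper losses with $n=2$.

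## References

Avati, A., Duan, T., Zhou, S., Jung, K., Shah, N. H., and Ng, A. (2019). Countdown regression: Sharp and calibrated survival predictions. *UAI*.

Bellemare, M. G., Danihelka, I., Dabney, W., Mohamed, S., Lakshminarayanan, B., Hoyer, S., and Munos, R. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Dawid, A. P. and Musio, M. (2014). Theory and applications of proper scoring rules. *Metron*, 72.

Fernández, T. and Rivera, N. (2021). A reproducing kernel Hilbert space log-rank test for the two-sample problem. *Scandinavian Journal of Statistics*, 48.

Fernández, T., Rivera, N., Xu, W., and Gretton, A. (2020). Kernelized Stein discrepancy tests of goodness-of-fit for time-to-event data. *ICML*.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley.

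Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika*, 52.

Gerds, T. A. and Schumacher, M. (2006). Consistent estimation of the expected Brier score in general survival models with right-censored event times. *Biometrical Journal*, 48.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*, 102.

Graf, E., Schmoor, C., Sauerbrei, W., and Schumacher, M. (1999). Assessment and comparison of prognostic classification schemes for survival data. *Statistics in Medicine*, 18.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.

Jonkers, J., Van Wallendael, G., Duchateau, L., and Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.

Kimpara, D., Frongillo, R., and Waggoner, B. (2023). Proper losses for discrete generative models. *ICML*.

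Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, 70.

Muandet, K., Jitkrittum, W., and Kübler, J. (2020). Kernel conditional moment test via maximum moment restriction. *UAI*.

Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30.

Rindt, D., Hu, R., Steinsaltz, D., and Sejdinovic, D. (2022). Survival regression with proper scoring rules and monotonic neural networks. *AISTATS*.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *JASA*, 66.

Yanagisawa, H. (2023). Proper scoring rules for survival analysis. *ICML*.

Zobolas, J., Sonabend, R., De Bin, R., Piller, J., Kopper, P., Burk, L., and Bender, A. (2022). When are scoring rules proper? Bridging theory and practice in survival model evaluation. arXiv:2212.05260, revised version.

## A Proofs

### A.1 Scores of a Single Observation

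Write $a_\lambda(y):=\ell(\lambda;y,1)$ and $b_\lambda(y):=\ell(\lambda;y,0)$. When the truth is $\mu$ and $G=\delta_c$, the risk and regret of the forecast $\lambda$ are
$$L_c(\mu,\lambda):=\int_0^c a_\lambda\,\mu\,S_\mu\,dt+S_\mu(c)\,b_\lambda(c),\qquad D_c(\mu,\lambda):=L_c(\mu,\lambda)-L_c(\mu,\mu).$$
The main step is that propriety forces the regret to grow with the length of follow-up.

**Lemma 1.** *For a censoring-proper score and $\mu,\lambda\in\mathcal H$, the function $c\mapsto D_c(\mu,\lambda)$ is nondecreasing.*

*Proof.* Fix $0<c<d\le1$. Then $L_d(\mu,\lambda)-L_c(\mu,\lambda)=S_\mu(c)J(\mu,\lambda)$, where
$$J(\mu,\lambda):=\int_c^d a_\lambda(t)\mu(t)\frac{S_\mu(t)}{S_\mu(c)}\,dt+\frac{S_\mu(d)}{S_\mu(c)}b_\lambda(d)-b_\lambda(c).$$
This depends on its first argument only through its values on $(c,d]$. Moreover,
$$D_d(\mu,\lambda)-D_c(\mu,\lambda)=S_\mu(c)\big[J(\mu,\lambda)-J(\mu,\mu)\big].\tag{6}$$

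**Step 1: if $\mu_0=\mu_1$ on $(c,1]$, then $J(\mu_0,\mu_0)=J(\mu_1,\mu_1)$.** We use a discrete envelope argument (compare Milgrom and Segal, 2002). For $r\in[0,1]$, the mixture of the two distributions with weights $1-r$ and $r$ has hazard
$$\mu_r=\frac{(1-r)S_{\mu_0}\mu_0+rS_{\mu_1}\mu_1}{(1-r)S_{\mu_0}+rS_{\mu_1}}\in\mathcal H.$$
It agrees with $\mu_0$ on $(c,1]$. Hence $j(s):=J(\mu_r,\mu_s)$ does not depend on $r$. Put $s_*:=\min\{S_{\mu_0}(c),S_{\mu_1}(c)\}>0$. By (6) and propriety,
$$s_*\,|j(s)-j(r)|\le D_c(\mu_r,\mu_s)+D_d(\mu_r,\mu_s).\tag{7}$$

Risk is affine in the true distribution, so $L_c(\mu_r,\mu_s)=u(s)+r\,v(s)$ for some real-valued functions $u,v$. Therefore
$$0\le D_c(\mu_r,\mu_s)\le D_c(\mu_r,\mu_s)+D_c(\mu_s,\mu_r)=(s-r)\big(v(r)-v(s)\big).$$
Summing over $(r,s)=(i/N,(i+1)/N)$ for $0\le i<N$ gives at most $(v(0)-v(1))/N$. The same argument applies to $D_d$. Summing (7) and letting $N\to\infty$ gives $j(0)=j(1)$.

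**Step 2: splicing.** Given $\mu$ and $\lambda$, let $\nu$ equal $\lambda$ on $(0,c]$ and $\mu$ on $(c,1]$. Since $L_c(\nu,\cdot)=L_c(\lambda,\cdot)$, we have $D_c(\nu,\lambda)=-D_c(\lambda,\nu)$. Both regrets are nonnegative, so both vanish. By (6) and Step 1,
$$0\le D_d(\nu,\lambda)=S_\nu(c)\big[J(\nu,\lambda)-J(\nu,\nu)\big]=S_\nu(c)\big[J(\mu,\lambda)-J(\mu,\mu)\big].$$
The right side of (6) is thus nonnegative. ∎

*Proof (Theorem 1).* **Sufficiency.** Put $\pi(t):=\Pr\{Y\ge t\}=S_\mu(t)G[t,1]$. By (1), observed events have density $\pi\mu$. The expectation of (2), without the term $\ell_0$, is therefore
$$\int_0^1\pi\,\big[\lambda g_\lambda-\psi_t(\lambda)-\mu g_\lambda\big]\,dt.$$
This gives (3), which is nonnegative by convexity.

**Necessity.** Let $\ell_0$ be the score of the constant hazard $1$. Subtracting it leaves all regrets unchanged, so we may assume $a_1=b_1=0$.

We first show that $b_\lambda$, extended by $b_\lambda(0):=0$, is absolutely continuous on $[0,1]$. We have
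$$e^cD_c(1,\lambda)=b_\lambda(c)+e^c\int_0^c a_\lambda e^{-t}dt,\qquad \frac{D_c(\lambda,1)}{S_\lambda(c)}=-b_\lambda(c)-\frac1{S_\lambda(c)}\int_0^c a_\lambda\lambda S_\lambda\,dt.$$
Extend both functions by $0$ at $c=0$. By Lemma 1, each is a product of nonnegative nondecreasing functions, and so is nondecreasing. Their sum is absolutely continuous, because $b_\lambda$ cancels. The increments of each are bounded by those of the sum. Hence each is absolutely continuous, and so is $b_\lambda$.

Define the integrable functions $\beta_\lambda:=b_\lambda'$ and $g_\lambda:=b_\lambda-a_\lambda$. For almost every $t$,
$$\frac{d}{dt}L_t(\mu,\lambda)=S_\mu(t)\big[\beta_\lambda(t)-\mu(t)g_\lambda(t)\big].$$
Lemma 1 now gives, for each pair $\mu,\lambda$ and almost every $t$,
$$\mu(t)g_\mu(t)-\beta_\mu(t)\ \ge\ \mu(t)g_\lambda(t)-\beta_\lambda(t).\tag{8}$$

Identify each positive rational $r$ with the constant hazard $r$, and set
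$$\psi_t(x):=\sup_{r}\big[x\,g_r(t)-\beta_r(t)\big].$$
Apply (8) to the countably many pairs of rationals. Outside one null set of times, $\psi_t(r)=rg_r(t)-\beta_r(t)$ for all $r$. There $\psi_t$ is convex and finite at every positive rational, hence finite and continuous on $(0,\infty)$. On the null set, redefine $\psi_t:=0$.

Fix $\lambda\in\mathcal H$ and consider the affine function $x\mapsto xg_\lambda(t)-\beta_\lambda(t)$. For almost every $t$, two things hold:

- By (8) with truth $r$ and forecast $\lambda$, it lies below $\psi_t$ at every rational, and hence everywhere.
- By (8) with truth $\lambda$ and forecast $r$, its value at $\lambda(t)$ is at least $\psi_t(\lambda(t))$.

It is therefore a supporting line of $\psi_t$ at $\lambda(t)$. This means that $g_\lambda(t)$ is a subgradient and $\beta_\lambda=\lambda g_\lambda-\psi_t(\lambda)$. In particular, $\psi_t(\lambda(t))$ is integrable. Since $b_\lambda(y)=\int_0^y\beta_\lambda$ and $a_\lambda=b_\lambda-g_\lambda$, we obtain (2). ∎

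*Proof (Corollary 1).* Fix rationals $0<r<\mu$. Let $\lambda_j$ alternate between $r$ and $2\mu-r$ on consecutive intervals of length $1/j$. Then $S_{\lambda_j}\to S_\mu$ uniformly.

We claim that $D_1(\mu,\lambda_j)\to0$. Under (K) this is immediate. For (B), note that the $m$-fold products of the distributions $\lambda_j$ have uniformly bounded densities with respect to $(\mathrm{Leb}_{(0,1]}+\delta_2)^{\otimes m}$. Their integrals converge on boxes. Step functions are dense in $L^1$, so the integrals of every bounded measurable function converge. Thus $\ell(\lambda_j;o)\to\ell(\mu;o)$ for each $o$, and the claim follows by dominated convergence.

If $g$ is a subgradient of $\psi_t$ at $r$, the subgradient inequality at the midpoint gives
$$\psi_t(\mu)-\psi_t(r)-g\,(\mu-r)\ \ge\ \psi_t(\mu)+\psi_t(r)-2\psi_t\big(\tfrac{\mu+r}2\big)=:\Gamma(t)\ge0.$$
The function $\Gamma$ is integrable. By (3),
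$$D_1(\mu,\lambda_j)\ge\int_{\{\lambda_j=r\}}S_\mu\Gamma\,dt\longrightarrow\frac12\int_0^1S_\mu\Gamma\,dt.$$
So $\Gamma=0$ almost everywhere, which means that $\psi_t$ is affine on $[r,\mu]$. This holds for all rational pairs, so almost every $\psi_t$ is affine and (3) vanishes. ∎

*Proof (Corollary 2).* We keep the notation of the proof of Theorem 1.

Suppose $p:=S_\lambda(1)>q:=S_\mu(1)$. Let $u:=b_\lambda(1)-b_\mu(1)$, and let $v$ be the corresponding difference of scores for the new observation. Propriety for a single inspection gives
$$pu+(1-p)v\le0\le qu+(1-q)v.$$
Eliminating $v$ yields $(p-q)u\le0$. Hence
$$\int_0^1\lambda<\int_0^1\mu\quad\Longrightarrow\quad\int_0^1\beta_\lambda\le\int_0^1\beta_\mu.\tag{9}$$

A convex function is differentiable outside a countable set. By Fubini's theorem, there is a countable dense set $\mathcal X\subset(0,\infty)$ at every point of which $\psi_t$ is differentiable for almost every $t$. If $\lambda$ takes finitely many values, all in $\mathcal X$, uniqueness of subgradients gives $\beta_\lambda(t)=\beta_x(t)$ almost everywhere on $\{\lambda=x\}$.

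Let $t\ne t'$ in $(0,1)$ be Lebesgue points of all the functions $\beta_x$, $x\in\mathcal X$. Take $x<x'$ and $z<z'$ in $\mathcal X$. For small $h$, choose disjoint intervals $I$ and $I'$ centred at $t$ and $t'$ with
$$|I'|=h,\qquad (x'-x)|I|=(1-h)(z'-z)|I'|.$$
Let $\lambda$ equal $x'$ on $I$ and $z$ on $I'$. Let $\mu$ equal $x$ on $I$ and $z'$ on $I'$. Let both equal $x$ elsewhere. Applying (9) and letting $h\to0$ gives
$$\frac{\beta_{x'}(t)-\beta_x(t)}{x'-x}\le\frac{\beta_{z'}(t')-\beta_z(t')}{z'-z}.$$
By symmetry equality holds, so all these quotients equal one constant $\alpha$.

For almost every $t$ we thus have $x\psi_t'(x)-\psi_t(x)=\alpha x+c(t)$ on $\mathcal X$, for some $c(t)$. The one-sided derivatives of a convex function are limits of its derivatives along any dense set of differentiability points. So $\psi_t$ is differentiable, and the equation holds for all $x>0$. Its solutions are $\alpha x\log x$ plus an affine function of $x$. Convexity gives $\alpha\ge0$, and substitution in (2) completes the proof. ∎

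### A.2 Batch Losses

We write $\|\cdot\|$ for the total variation norm, normalized so that probability measures have norm $1$. Formula (1) is linear in $G$. We use it to define $H(P,G)$, and hence $D_G(P,Q)$, for signed measures $G$. Along any line of such measures, $D_G(P,Q)$ is a polynomial of degree at most $n$.

**Lemma 2.** *Let $\ell$ be bounded and satisfy (W). Let $p>0$ and $\varepsilon\ge0$. Suppose that $D_{G'}(P',Q)\ge-\varepsilon$ for all $Q$ and all regular $(P',G')$ with $P'(\{2\})\ge p$. Then for every regular $(P,G)$ with $P(\{2\})\ge2p$, all $t\in(0,1)$ and $\theta\in[\frac12,1]$, and every integer $N\ge1$,*
$$D_G(P,P^{t,\theta})\le18^n\big(N\varepsilon+n\,\omega(1/N)\big).\tag{10}$$

*Proof.* We may assume that $P$ and $G$ have no mass in some neighbourhood of $t$. Indeed, moving that mass to $2$ and to $1$ respectively preserves the hypotheses. As the neighbourhood shrinks, the modified distributions converge in total variation. The left side of (10) then converges, by boundedness and (W).

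Split $P=P_-+P_+$ and $G=G_-+G_+$ into their parts before and after $t$. Put $s:=\|P_+\|$, $\gamma:=\|G_+\|$ and $H:=H(P,G)$. Take $\eta>0$ so small that $(t-\eta,t)$ lies in the massless neighbourhood. Let $A,U,B$ be probability distributions with densities in this interval, with disjoint supports ordered as $A<U<B$. We choose them in Step 3.

**Step 1: a family of problems with the same data.** For $u\in[\theta,1]$ define
$$P_u:=P_-+(1-u)sU+uP_+,\qquad G_u:=G_-+\gamma A-\frac\gamma uB+\frac1uG_+.$$
Then $P_u$ is a probability distribution with $P_u(\{2\})\ge p$, and $P_1=P$. The signed measure $G_u$ has total mass $1$. We evaluate (1) for the pair $(P_u,G_u)$ region by region.

- Before the interval, both measures and their upper tails agree with those of $(P,G)$.
- On the support of $A$ we have $S_{P_u}=s$, which gives censored mass $\gamma sA$.
- On the support of $U$ we have $G_u[y,1]=0$, so no events are observed.
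- On the support of $B$ we have $S_{P_u}=us$, which gives censored mass $-\gamma sB$.
- After the interval, the factors $u$ and $1/u$ cancel.

Regarding $A$ and $B$ as laws of censored observations, we conclude that
$$H(P_u,G_u)=H+\gamma s\,(A-B)=:H'\qquad\text{for every }u\in[\theta,1].\tag{11}$$

**Step 2: the risk under $H'$ is nearly constant along the family.** Let $u,v\in[\theta,1]$ with $|u-v|\le1/(2N)$. Then $w(P_u,P_v)\le1/N$ and $\|P_u-P_v\|\le1/N$. Let $G'$ be a probability distribution for which $(P_u,G')$ is regular, and write $H_u:=H(P_u,G')$ and $H_v:=H(P_v,G')$. Since $\|H_u^{\otimes n}-H_v^{\otimes n}\|\le n/N$,
$$D_{G'}(P_u,P_v)+D_{G'}(P_v,P_u)=\int\big[\ell(P_v;\cdot)-\ell(P_u;\cdot)\big]\,d\big(H_u^{\otimes n}-H_v^{\otimes n}\big)\le\frac nN\,\omega(1/N).$$
Each regret is at least $-\varepsilon$. Therefore
$$|D_{G'}(P_u,P_v)|\le E:=\varepsilon+\frac nN\,\omega(1/N).$$

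To reach the signed measure $G_u$, define
$$G^0:=\frac\gamma{4u}B+\Big(1-\frac\gamma{4u}\Big)\delta_1,\qquad G^1:=\frac15\Big(G_-+\gamma A+\frac1uG_++\big(4-\tfrac\gamma u\big)\delta_1\Big).$$
Since $\gamma/u\le2$, both are probability distributions with mass at least $\frac12$ at $1$, and both have densities elsewhere. Also $G_u=G^0+5(G^1-G^0)$.

The polynomial $x\mapsto D_{G^0+x(G^1-G^0)}(P_u,P_v)$ has degree at most $n$ and is bounded by $E$ on $[0,1]$. By the extremal property of the Chebyshev polynomial $T_n$, such a polynomial is bounded at $x\ge1$ by $E\,T_n(2x-1)\le E\,(4x-2)^n$. Taking $x=5$ and using (11),
$$|L(P_v;H')-L(P_u;H')|=|D_{G_u}(P_u,P_v)|\le18^nE.$$
Summing over $N$ equal steps from $1$ to $\theta$ gives $|L(P_\theta;H')-L(P;H')|\le18^nNE$.

The distribution $P^{t,\theta}$ is obtained from $P_\theta$ by replacing $U$ with $\delta_t$, so $w(P_\theta,P^{t,\theta})\le\eta$. Since $\|H'\|\le3$,
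$$|L(P^{t,\theta};H')-L(P;H')|\le18^nNE+3^n\omega(\eta).\tag{12}$$

**Step 3: choosing $A$ and $B$.** Let $F$ be the symmetrization of $\ell(P^{t,\theta};\cdot)-\ell(P;\cdot)$ over its $n$ arguments. It is bounded and does not depend on $A$, $U$ or $B$.

Take an infinite sequence of intervals $I_1<I_2<\cdots$ in $(t-\eta,t)$, with gaps between them. Let $V_i$ be the law of an observation censored at a uniform time in $I_i$. For $1\le j\le n$ define the symmetric array
$$F_j(i_1,\dots,i_j):=\int F\,d\big(V_{i_1}\otimes\dots\otimes V_{i_j}\otimes H^{\otimes(n-j)}\big).$$

Fix $\xi>0$ and divide $[-\|F\|_\infty,\|F\|_\infty]$ into finitely many cells of length at most $\xi$. Colour each $j$-element set of indices by the cell containing its value of $F_j$. The theorem of Ramsey (1930) states that every finite colouring of the $j$-element subsets of an infinite set has an infinite monochromatic subset. Applying it for $j=1,\dots,n$ in turn gives an infinite set of indices on which each $F_j$, at distinct indices, is within $\xi$ of a constant $c_j$, with $|c_j|\le\|F\|_\infty$.

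Let $A$ be the average of the $V_i$ over the first $M$ indices of this set, and let $B$ be the average over the next $M$. Let $U$ be uniform on an interval between the two groups.

Expand $(A-B)^{\otimes j}$ into $2^j$ signed products. For each product, the integral of $F$ against it and $H^{\otimes(n-j)}$ is an average of $F_j$ over independent random indices. Two indices coincide with probability at most $n^2/M$. Each integral is therefore within
$$\xi':=\xi+2\|F\|_\infty n^2/M$$
of $c_j$. The signs sum to zero, so the constants cancel. The binomial expansion of $(H')^{\otimes n}$ and the bound $\gamma s\le1$ now give
$$\Big|\int F\,d(H')^{\otimes n}-\int F\,dH^{\otimes n}\Big|\le\sum_{j=1}^n\binom nj2^j\xi'\le3^n\xi'.$$
The first integral is bounded by (12), and the second equals $D_G(P,P^{t,\theta})$. Letting $M\to\infty$, $\xi\to0$ and $\eta\to0$ proves (10). ∎

*Proof (Theorem 2).* **Proper losses are trivial.** Apply Lemma 2 with $\varepsilon=0$ and $p=P(\{2\})/2$, and let $N\to\infty$. For every regular $(P,G)$, the forecast $P^{t,\theta}$ then minimizes the risk.

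Consequently the loss $(Q,o)\mapsto\ell(Q^{t,\theta};o)$ is also proper on regular pairs, with the same minimal risk. It satisfies (W), because $Q\mapsto Q^{t,\theta}$ does not increase $w$. We may therefore iterate. The risk is minimized by every forecast whose survival function is $S_P$ times a step function that starts at $1$ and has finitely many jumps in $(0,1)$, each with ratio in $[\frac12,1]$.

Suppose $P,Q\in\mathcal H$ and the hazard of $Q$ is everywhere at least that of $P$. Then $S_Q/S_P$ is a uniform limit on $[0,2)$ of such step functions. By (W), $Q$ minimizes the risk under $(P,G)$.

Now let $P,Q\in\mathcal H$ be arbitrary, and let $\lambda_0>0$ be a lower bound for both hazards. Let $P_*$ have constant hazard $\lambda_0/2$. For all small $x\ge0$, the mixture $P^{(x)}:=(1-x)P_*+xP$ has hazard at most $\lambda_0$. Both $P$ and $Q$ then minimize the risk under $(P^{(x)},G)$, so
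$$L\big(Q;H(P^{(x)},G)\big)-L\big(P;H(P^{(x)},G)\big)=0.$$
The left side is a polynomial in $x$, so it also vanishes at $x=1$. Thus $D_G(P,Q)=0$.

Finally, every $P$ in a regular pair is a total variation limit of members of $\mathcal H$, and every $Q$ is a $w$-limit of members of $\mathcal H$. Boundedness and (W) extend the conclusion to them.

**Lower bound.** Apply Lemma 2 with $p=\frac14$, $\varepsilon=\operatorname{def}(\ell)$, $\omega(x)=x$ and $N=128\,n\,18^n$. For an informative loss this gives
$$\tfrac1{64}\le128\,n\,324^n\operatorname{def}(\ell)+\tfrac1{128},$$
which is the stated bound.

**Upper bound.** Since $|S_Q-\hat S|\le1$, the loss $\ell_{\rm KM}$ is 1-Lipschitz in $w$. We use the following bound on the Kaplan–Meier bias (Fleming and Harrington, 1991, Lemma 3.2.1): if $S_P(t)>0$, then
$$0\le b(t):=\mathbb E\hat S(t)-S_P(t)\le\big(1-S_P(t)\big)\big(1-\Pr\{Y\ge t\}\big)^n.$$
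For a regular pair with $P(\{2\})\ge\frac14$, this gives $b\le(7/8)^n$ on $[0,1]$. With norms in $L^2[0,1]$,
$$D_G(P,Q)=\tfrac12\|S_P-S_Q+b\|_2^2-\tfrac12\|b\|_2^2\ge-\tfrac12(7/8)^{2n}.$$
If $P(\{2\})\ge\frac12$ and $Q=P^{1/2,1/2}$, then $S_P-S_Q$ is nonnegative and is at least $\frac14$ on $[\frac12,1]$. Since $b\ge0$, the regret is at least $\frac12\|S_P-S_Q\|_2^2\ge\frac1{64}$. ∎

### A.3 The Race Loss

*Proof (Theorem 3).* Property (B) holds by definition. Put $r_t(z,o):=\sigma(z,o)\mathbb 1\{\tau(z,o)\le t\}$, so that $f=\int_0^2r_t(z_1,o_1)\,r_t(z_2,o_2)\,dt$. Integrating out the samples gives
$$\ell(Q;o_1,o_2)=\int_0^2\bar r_t(o_1)\,\bar r_t(o_2)\,dt,\qquad \bar r_t(y,\Delta)=\Delta\mathbb 1\{y\le t\}S_Q(y-)-1+S_Q(\min(t,y)).\tag{13}$$
We have $|\bar r_t|\le1$, and $\bar r_t$ is 2-Lipschitz in $Q$ for the distance $\kappa$. This proves (K).

**Propriety.** Let $R(t):=\mathbb E\,r_t(Z,O)$, with $Z\sim Q$ independent of $O\sim H(P,G)$. By (1), for $t\le1$,
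$$R(t)=\int_{(0,t]}G[y,1]\,\big[S_Q(y-)\,P(dy)-S_P(y-)\,Q(dy)\big],\tag{14}$$
and $R$ is constant on $[1,2]$. The two races are independent, so the risk is $\int_0^2R^2\,dt$. It vanishes at $Q=P$, and hence equals the regret. It is convex because $R$ is affine in $Q$.

**Strictness.** Suppose $\rho:=\rho(P,G)>0$. On $(0,1]$, the quotient rule for right-continuous functions of bounded variation gives
$$d\Big(\frac{S_Q}{S_P}\Big)(y)=\frac{S_Q(y-)P(dy)-S_P(y-)Q(dy)}{S_P(y-)S_P(y)}=\frac{dR(y)}{W(y)},$$
where $W(y):=G[y,1]\,S_P(y-)S_P(y)$.

The function $1/W$ is positive and nondecreasing, so its superlevel sets in $(0,t]$ are intervals. The measure $dR$ assigns each interval a mass of absolute value at most $2\|R\|_\infty$. Integrating over the levels yields
$$\Big|\frac{S_Q(t)}{S_P(t)}-1\Big|\le\frac{2\|R\|_\infty}{W(t)}.$$
Since $W(t)\ge\rho\,S_P(t)$, we obtain
$$\kappa(P,Q)\le2\|R\|_\infty/\rho.\tag{15}$$
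If the regret is zero, then $R\equiv0$ by right-continuity, and (15) gives $Q=P$.

**The bound (5).** We may assume $\rho>0$. By (14), $R(t')-R(t)\le\Lambda(t'-t)$ for $0\le t\le t'\le2$. Also $R(0)=0$ and $|R|\le1$. Fix $t\le1$ and put $a:=|R(t)|$.

- If $R(t)=a$, then $t\ge a/\Lambda$, and $R(t-h)\ge a-\Lambda h$ for $0\le h\le a/\Lambda$.
- If $R(t)=-a$, then $t+a/\Lambda\le2$, and $R(t+h)\le-a+\Lambda h$ for $0\le h\le a/\Lambda$.

In both cases $\int_0^2R^2\ge a^3/(3\Lambda)$. Taking the supremum over $t$ and using (15) proves (5).

**Minimal sample sizes.** The race loss covers all $n,m\ge2$, since additional inputs can be ignored. Corollary 1 excludes $n=1$. If $m=1$, the risk is affine in $Q$ for every $n$. Take $P=\frac12(Q_1+Q_2)$ for distinct distributions $Q_1,Q_2\in\mathcal H$, and take $G=\delta_1$. The regrets of $Q_1$ and $Q_2$ sum to zero, so they cannot both be positive. ∎

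*Proof (Proposition 1).* Let $R_x$ be the function (14) for $(P_x,G_x,Q_x)$, and let $\Pi$ be the law of $X$. Conditioning on the covariates, the expectation equals
$$\int_0^2\iint k(x,x')\,R_x(t)\,R_{x'}(t)\,\Pi(dx)\,\Pi(dx')\,dt.$$
By the assumption on $k$, this is nonnegative. It vanishes exactly when the signed measure $R_x(t)\Pi(dx)$ is zero for almost every $t$. By Fubini's theorem and right-continuity, this is equivalent to $R_x\equiv0$ for $\Pi$-almost every $x$. By (14) and (15), that holds if and only if $Q_x=P_x$ for $\Pi$-almost every $x$. ∎
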